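\documentclass{article}
\usepackage[a4paper, total={6in, 8in}]{geometry}
\usepackage{amsmath, amsthm, amssymb}
\usepackage{natbib, hyperref}
\usepackage{algorithm}
\usepackage[noend]{algorithmic}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\ls}{\lesssim}
\newcommand{\wh}{\widehat}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title{A Short Proof of the High-Probability Regret Bound\\ for Multi-Armed Bandits with Interference}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Jia, Frazier and Kallus introduced a cluster-randomized policy for adversarial bandits with spatial interference. Their main theorem is a regret bound in which the dependence on the confidence level vanishes as the number of units grows. We give a short proof of this guarantee for the same design and estimator. On every sample path, the estimator is squeezed between two ordinary implicit-exploration estimates. The dependence between neighboring clusters then never has to be analyzed, and the proof needs only a count of boundary units, the inequality $1+x\le e^x$, and one use of Markov's inequality. The printed statement needs two corrections: a sign, and the terms that measure interference, which we show can be too small. Our bound implies the printed bound for every choice of parameters at which the latter is true.
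\end{abstract}

\section{Introduction}
A platform that experiments on a large market would like the size of that market to protect it from bad luck. If many neighborhoods receive treatments independently, their random outcomes should average out. {\em Interference} stands in the way, because the outcome at one location also responds to the treatments used around it.

\citet{JFK} modeled this situation as {\em Multi-Armed Bandits with Interference} (MABI). In each of $T$ rounds, each of $N$ units in the plane receives one of $k$ arms. Their EXP3-HT-IX policy groups the units into random clusters of side about $\ell$ and draws one arm per cluster by exponential weights. Their main result (Theorem 4.6) bounds the regret with probability $1-\delta$, with a factor $\ell^2/N$ in front of $\log\frac1\delta$.

The difficulty lies in the estimator. Whether it uses the observation of a unit depends on the arms of several clusters, so the contributions of adjacent clusters are dependent. The original proof splits the regret into three terms and colors the clusters with nine colors to restore independence. It controls the squared estimates by the Bernstein and Chernoff inequalities, in two regimes, and controls the estimates themselves by a separate Cram\'er--Chernoff argument. We show that one elementary concentration step is enough.

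\subsection{Our Contributions}
\begin{enumerate}
\item {\bf A Short Proof.} Section~\ref{sec:proof} proves the regret bound (Theorem~\ref{thm:main}) from first principles. It rests on two observations.
\begin{enumerate}
\item {\bf No Coloring.} Only units near a boundary create dependence between clusters, and the bound already pays a constant for each of them. We may therefore overestimate the contribution of such a unit by a constant multiple of a term that involves only its own arm (Lemma~\ref{lem:sandwich}).
\item {\bf No Squared Terms.} We analyze the weights so that the only random term left is a sum of importance weights. One supermartingale controls this sum, with no union bound.
\end{enumerate}
\item {\bf The Correct Statement.} We do not prove the printed statement verbatim, because it is false in two respects.
\begin{enumerate}
\item {\bf The Sign.} The outcomes must be read as losses, and the weights must decrease with them (Remark~\ref{rmk:sign}).
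\item {\bf The Interference Terms.} The printed bound can be $O(T^{3/4})$ while the regret is $\Omega(T^{7/8})$. We replace its two interference terms by a single term $T\Psi$ and prove that this term is unavoidable (Proposition~\ref{prop:lb}). Hence nothing true is lost (Corollary~\ref{cor:equiv}). Up to constants, each of our other terms is at most its printed counterpart.
\end{enumerate}
\end{enumerate}
The appendices serve only to justify these corrections. The proof of Theorem~\ref{thm:main} does not use them.

\subsection{Related Work}
The model, the partition, the estimator and the policy are all due to \citet{JFK}. So are two ideas in our proof: the random partition keeps each exposure probability within a constant factor of the arm probability, and boundary units can be written off at cost $rT/\ell$. We reprove what we use. Our numbering and comments refer to the arXiv text; we have not compared it with the conference version \citep{JFK25}. We know of no proof of the theorem by other authors.

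On the bandit side, the potential argument for exponential weights is standard \citep{ACFS}. Implicit exploration (IX) was introduced by \citet{KNVM}, and its high-probability analysis is due to \citet{Neu}. Our Lemma~\ref{lem:ix} is Neu's Lemma~1, up to a factor of two, with each cluster treated as one play. Section~\ref{sec:final} follows the outline of his Theorem~1. What we add is the reduction that lets his argument run under interference.

On the causal side, the interference model and the truncated Horvitz--Thompson (HT) estimator come from \citet{Leung22}. \citet{UY} used random clusterings to raise exposure probabilities. For a single round, \citet{Leung23} showed that the bias of the difference in means can be of the order of the fraction of units near cluster boundaries. Our term $T\Psi$ reflects the same phenomenon. Other work on bandits with interference \citep{AAMW,ZW,Wang25,JSK} concerns networks and proves guarantees of a different kind.

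\section{Formulation and Assumptions}
Let $U\subseteq\mathbb R^2$ be a set of $N$ units, and let there be $k\ge2$ arms and $T$ rounds. Before play begins, an adversary fixes a {\em loss function} $Y_{ut}:[k]^U\to[0,1]$ for each $u\in U$ and $t\in[T]$.

\subsection{Policy}
In round $t$, a policy uses its past observations to draw an assignment $Z_t=(Z_{ut})_{u\in U}\in[k]^U$. It then sees $Y_{ut}(Z_t)$ for every $u$. We write $a\one$ for the assignment that gives arm $a$ to all units.

\begin{definition}[Regret]
The {\em regret} against an arm $a$ is $R-R_a$, where
\[R=\frac1N\sum_{t,u}Y_{ut}(Z_t)\quad\text{and}\quad R_a=\frac1N\sum_{t,u}Y_{ut}(a\one).\]
\end{definition}

\subsection{Spatial Interference}
Let $d$ be the sup-norm distance, and let $B(u,s)=\{v\in U: d(u,v)<s\}$.

\begin{assumption}[Bounding Box]\label{assu:box}
Distinct units are at distance at least $1$, and $U\subseteq[0,b]^2$ with $b^2\le c_0N$ for a constant $c_0\ge1$.
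\end{assumption}

\begin{assumption}[Decaying Interference]\label{assu:dip}
There is a non-increasing $\psi:[0,\infty)\to[0,1]$ such that, for all $u,t$ and $s\ge0$, we have $|Y_{ut}(z)-Y_{ut}(z')|\le\psi(s)$ whenever $z$ and $z'$ agree on $B(u,s)$.
\end{assumption}

Requiring $\psi\le1$ costs nothing, since the losses lie in $[0,1]$. The constants hidden by $\ls$ may depend on $c_0$.

\section{High Probability Regret Bound}
We recall the policy of \citet{JFK} and then state the bound. As in their paper, $\ell$ and $r$ satisfy $1\le\ell\le b$ and $0<2r<\ell$.

\subsection{Robust Randomized Partition}
The {\em grid lines} $x=i\ell$ and $y=j\ell$, for $i,j\in\mathbb Z$, cut the plane into {\em squares}. The lines $x=i\ell\pm r$ and $y=j\ell\pm r$ cut it into half-open rectangles, which we call {\em regions}. A region is an {\em interior}, a {\em strip} or a {\em quad} according to whether it overlaps one, two or four squares. Each square is overlapped by one interior, four strips and four quads.

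\begin{definition}[Robust Randomized Partition]
In the {\em $(\ell,r)$-RRP}, every region independently picks one of the squares it overlaps, uniformly at random. The units whose regions picked the same square form a {\em cluster}.\footnote{Our proofs are unchanged if regions on the edge of $[0,b]^2$ may pick only squares that overlap $[0,b]^2$.}
\end{definition}

A cluster $C$ fits in a box of side $\ell+2r<2\ell$. A half-open box of side $1$ holds at most one unit, so
\begin{equation}\label{eq:size}
|C|\le\lceil2\ell\rceil^2\le9\ell^2.
\end{equation}

\subsection{HT-IX Estimator and the Policy}
\begin{definition}[HT-IX Estimator]
Let $X_{uta}$ be the indicator that $Z_{vt}=a$ for all $v\in B(u,r)$. Let $Q_{uta}$ be the probability that $X_{uta}=1$ given the earlier rounds, taken over both the partition and the arms of round $t$. For $\beta>0$, set
\[\wh Y_t(a)=\frac1N\sum_{u\in U}\frac{X_{uta}\,Y_{ut}(Z_t)}{Q_{uta}+\beta}.\]
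\end{definition}

\begin{algorithm}[h]
\caption{EXP3-HT-IX Policy of \citet{JFK}, written for losses}\label{alg}
\begin{algorithmic}[1]
\STATE Input: learning rate $\eta$, IX parameter $\beta$, and $(\ell,r)$. Set $W_{1a}=1$ for all $a\in[k]$.
\FOR{$t=1,\dots,T$}
\STATE Set $W_t=\sum_aW_{ta}$ and $P_{ta}=W_{ta}/W_t$.
\STATE Draw a fresh $(\ell,r)$-RRP $\Pi_t$.
\STATE For each $C\in\Pi_t$, independently draw an arm $Z_{Ct}\sim P_t$ and give it to all units of $C$.
\STATE Observe the losses and set $W_{t+1,a}=e^{-\eta\wh Y_t(a)}W_{ta}$ for all $a\in[k]$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{remark}[Losses and Rewards]\label{rmk:sign}
\citet{JFK} call $Y_{ut}$ a reward and print the update $e^{+\eta\wh Y_t(a)}$. However, their theorem bounds $R-R_{a^*}$, which is the regret for losses, and their Lemma 5.3 is the inequality for the update $e^{-\eta\wh Y_t(a)}$. We follow their theorem and proof. With the positive sign, the bound fails for both $R-R_{a^*}$ and $R_{a^*}-R$; see Appendix~\ref{app:sign}. To maximize rewards $Y_{ut}$, run Algorithm~\ref{alg} on the losses $1-Y_{ut}$, which satisfy the same assumptions.
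\end{remark}

\subsection{A High-Probability Regret Bound}
Interference enters the bound through the average of $\psi$ across the width of a cluster,
\[\Psi:=\frac1\ell\sum_{n=1}^{\lfloor\ell\rfloor}\psi(n).\]
Fewer than $r$ of these terms have $n<r$, so $\Psi\le r/\ell+\psi(r)$.

\begin{theorem}[Upper Bound]\label{thm:main}
Suppose Assumptions~\ref{assu:box} and~\ref{assu:dip} hold, and run Algorithm~\ref{alg} with any $\eta,\beta>0$. For every $a^*\in[k]$ and $\delta\in(0,1)$, with probability at least $1-\delta$,
\[R-R_{a^*}\le\frac{\log k}\eta+(\eta+\beta)kT+K\left(\frac{\ell^2}{\beta N}\log\frac1\delta+\frac{rT}\ell+T\Psi\right),\]
where $K$ depends only on $c_0$.
\end{theorem}

\subsection{Implications of Theorem \ref{thm:main}}
Write ${\rm Reg}_{\rm OPT}=\sqrt{kT\log k}$. Substituting the tuning of \citet{JFK} gives the following.

\begin{corollary}[Tuned Bound]\label{cor:tuned}
Let $T>4$, $r=\ell/\sqrt T$, $\eta=\sqrt{\frac{\log k}{kT}}$ and $\beta=\sqrt{\frac{\ell^2}{kNT}\log\frac1\delta}$. If $\sum_{n=1}^{\lfloor\ell\rfloor}\psi(n)\ls r$, then with probability at least $1-\delta$,
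\[R-R_{a^*}\ls\left(1+\sqrt{\frac{\ell^2}N\log\frac1\delta}\right){\rm Reg}_{\rm OPT}.\]
\end{corollary}

We check the hypothesis in the settings of their Corollaries 4.7--4.9.
\begin{enumerate}
\item {\bf No Interference.} If $\psi(s)=\one(s=0)$, the sum is $0$, and we take $\ell=1$.
\item {\bf $\kappa$-Neighborhood Interference.} If $\psi(s)=\one(s<\kappa)$ and $\ell=\kappa\sqrt T$, the sum is at most $\kappa=r$.
\item {\bf Power-law Interference.} Let $\psi(s)=O(s^{-c})$ with $c\ge1$. They take $\ell^2=N/m$ with $1\le m\le(N/T)^{(2+c)/(3+c)}$, so $r^2\ge(N/T)^{1/(3+c)}\ge1$. For fixed $c>1$, the sum is $O(1)$. For $c=1$, it is $O(r+\log T)$, which is $O(r)$ once $N\ge T\log^8T$. For $c=1$ and smaller $N$, our bound exceeds theirs by $O(\sqrt T\log T)$.
\end{enumerate}

\subsection{Discussion: Comparison with the Printed Bound}
For $\eta\in(0,1)$ and $\beta\in(0,\frac12)$, Theorem 4.6 of \citet{JFK} asserts that
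\begin{equation}\label{eq:printed}
R-R_{a^*}\ls\mathsf A+\mathsf B+\mathsf C\quad\text{with probability at least }1-\delta,
\end{equation}
where
\begin{gather*}
\mathsf A=\frac{\log k}\eta+\eta kT,\qquad \mathsf B=\left(\frac1\beta+\eta kT\right)\frac{\ell^2}N\log\frac1\delta,\\
\mathsf C=\beta kT+\frac{rT}\ell+\frac{\eta kT}\beta\psi(r)^2+\frac T{\beta\ell^2}\psi(r).
\end{gather*}
Every term of Theorem~\ref{thm:main} appears here except $T\Psi$. Since $\Psi\le r/\ell+\psi(r)$, we obtain \eqref{eq:printed} at once if $\psi(r)=0$ or $\beta\ell^2\ls1$. We also obtain it if $\Psi\ls r/\ell$.

The factor $\ell^{-2}$ in the last term of $\mathsf C$ comes from a slip. In the first display of the proof of their Proposition 5.11, a sum over the units of a cluster is bounded as if it had one term. With that factor deleted, Theorem~\ref{thm:main} implies \eqref{eq:printed} for all parameters. The next result, proved in Appendix~\ref{app:lb}, determines when \eqref{eq:printed} is true as it stands.

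\begin{proposition}[The Interference Term Is Necessary]\label{prop:lb}
Fix $(\psi,k,T,\eta,\beta,\ell,r)$. There are instances satisfying Assumptions~\ref{assu:box} and~\ref{assu:dip}, with $N\to\infty$, on which $R_a=0$ for every arm $a$ and Algorithm~\ref{alg} has $\mathbb P[R\ge T\Psi/13]\to1$.
\end{proposition}

\begin{corollary}[Range of the Printed Bound]\label{cor:equiv}
Consider any family of tuples $(\psi,k,T,\eta,\beta,\ell,r)$, with implied constants uniform over the family. Then \eqref{eq:printed} holds for all instances, all $a^*$ and all $\delta$ if and only if $T\Psi\ls\mathsf A+\mathsf C$. In that case it follows from Theorem~\ref{thm:main}.
\end{corollary}
\begin{proof}
If $T\Psi\ls\mathsf A+\mathsf C$, then Theorem~\ref{thm:main} gives \eqref{eq:printed}. Conversely, apply \eqref{eq:printed} with $\delta=\frac12$ to the instances of Proposition~\ref{prop:lb}. For large $N$ the two events intersect, so $T\Psi\ls\mathsf A+\mathsf B+\mathsf C$. Finally, $\mathsf B\to0$ as $N\to\infty$.
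\end{proof}

The condition can fail. Let $\ell\ge3$ be an integer, and take
\[\psi(s)=\min\{1,s^{-1/2}\},\quad k=2,\quad r=1,\quad T=\ell^4,\quad\eta=\ell^{-2},\quad\beta=\ell^{-1}.\]
Then $\mathsf A+\mathsf C=O(\ell^3)=O(T^{3/4})$, whereas $T\Psi\ge\ell^{7/2}=T^{7/8}$. It also fails for $\psi(s)=\min\{1,1/s\}$, where $T\Psi\ge\ell^3\log\ell$.

\section{Proof of Theorem \ref{thm:main}}\label{sec:proof}
We first assign to each unit a deterministic error, which pays for all effects of interference and of the boundaries.

\begin{definition}[Inner Units and Errors]
Let $d_u$ be the distance from $u$ to the nearest grid line, and let $\rho_u=\max\{1,d_u-r\}$. Call $u$ {\em inner} if $\rho_u\ge r$, and {\em outer} otherwise. With $\Lambda=2^{12}$, set
\[\eps_u=\begin{cases}\psi(\rho_u)&\text{if $u$ is inner,}\\ \Lambda&\text{if $u$ is outer,}\end{cases}\qquad\quad \bar\eps=\frac1N\sum_u\eps_u,\qquad\quad S_{ta}=\frac1N\sum_{\substack{u\text{ inner}\\ Z_{ut}=a}}Y_{ut}(Z_t).\]
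\end{definition}

\subsection{Bounding the Estimator}
In the upper bound below, the term of each unit depends on $Z_t$ only through that unit's own arm.

\begin{lemma}[Sandwich]\label{lem:sandwich}
On every sample path, for all $t$ and $a$,
\[\frac{S_{ta}}{P_{ta}+\beta}\ \le\ \wh Y_t(a)\ \le\ \frac1N\sum_{u:\,Z_{ut}=a}\frac{Y_{ut}(a\one)+\eps_u}{P_{ta}+\beta}.\]
\end{lemma}
\begin{proof}
We compare the sums unit by unit. The ball $B(u,\rho_u)$ either equals $\{u\}$ or lies in one interior, so it always lies in one cluster. For an inner unit, this gives $X_{uta}=\one(Z_{ut}=a)$ and $Q_{uta}=P_{ta}$. By Assumption~\ref{assu:dip}, it also gives $Y_{ut}(Z_t)\le Y_{ut}(a\one)+\psi(\rho_u)$ when $Z_{ut}=a$. Both inequalities follow for inner units.

For an outer unit, fix a square containing $u$. The nine regions that overlap this square cover $B(u,r)$, and they all pick it with probability $2^{-4}4^{-4}=1/\Lambda$. Hence $Q_{uta}\ge P_{ta}/\Lambda$. Since $X_{uta}\le\one(Z_{ut}=a)$, we get
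\[0\le\frac{X_{uta}\,Y_{ut}(Z_t)}{Q_{uta}+\beta}\le\frac{\Lambda\,\one(Z_{ut}=a)}{P_{ta}+\beta}.\qedhere\]
\end{proof}

\subsection{Bounding the Error}
\begin{lemma}[Boundary Count]\label{lem:count}
We have $\bar\eps\ls r/\ell+\Psi$.
\end{lemma}
\begin{proof}
For any $x\ge0$, the units with $d_u\in[x,x+1)$ lie in at most $4(\lceil b/\ell\rceil+1)\le12b/\ell$ half-open bands of width $1$ parallel to the axes. Each band holds at most $b+1\le2b$ units. So there are at most $H:=24c_0N/\ell$ such units.

An outer unit has $d_u<2r$, and exists only if $r>1$. Thus there are at most $\lceil2r\rceil H\le3rH$ outer units when $r>1$, and none otherwise. At most $(r+2)H$ units have $d_u<r+1$, and these have $\rho_u=1$. Every other unit has $d_u\in[r+n,r+n+1)$ for an integer $1\le n\le\ell$, and then $\rho_u\ge n$. Since $\psi(1)\le\min\{1,\ell\Psi\}$,
\[\sum_u\eps_u\le H\big(3\Lambda r+(r+2)\psi(1)+\ell\Psi\big)\le H\big((3\Lambda+1)r+3\ell\Psi\big).\qedhere\]
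\end{proof}

\subsection{Bounding the Deviation}
The only concentration step is the argument of \citet{Neu}, applied to clusters.

\begin{lemma}[Implicit Exploration]\label{lem:ix}
Let $g_{ut}:[k]\to[0,G]$ be deterministic functions, where $G>0$. With probability at least $1-\delta$,
\[\sum_{t,u}\frac{g_{ut}(Z_{ut})}{P_{t,Z_{ut}}+\beta}\le\sum_{t,u,a}g_{ut}(a)+\frac{9G\ell^2}\beta\log\frac1\delta.\]
\end{lemma}
\begin{proof}
Let $\lambda=\beta/(9G\ell^2)$. Condition on the earlier rounds and on $\Pi_t$. For a cluster $C$, put $h(a)=\lambda\sum_{u\in C}g_{ut}(a)$, so that $0\le h(a)\le\beta$ by \eqref{eq:size}. Since $e^x\le1/(1-x)$ for $x<1$,
\[\exp\left(\frac{h(a)}{P_{ta}+\beta}\right)\le\exp\left(\frac{h(a)}{P_{ta}+h(a)}\right)\le1+\frac{h(a)}{P_{ta}}.\]
Averaging over $Z_{Ct}\sim P_t$ gives
\[\mathbb E\exp\left(\frac{h(Z_{Ct})}{P_{t,Z_{Ct}}+\beta}\right)\le1+\sum_ah(a)\le\exp\Big(\sum_ah(a)\Big).\]
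The clusters draw their arms independently, so we may multiply these bounds over $C\in\Pi_t$. The product of the right-hand sides is $\exp(\lambda\sum_{u,a}g_{ut}(a))$, which is deterministic. By the tower rule,
\[\mathbb E\exp\left(\lambda\sum_{t,u}\frac{g_{ut}(Z_{ut})}{P_{t,Z_{ut}}+\beta}\right)\le\exp\left(\lambda\sum_{t,u,a}g_{ut}(a)\right),\]
and Markov's inequality gives the claim.
\end{proof}

\subsection{Completing the Proof}\label{sec:final}
We may assume $\eta+\beta\le1$, since the regret never exceeds $T$. In each round,
\begin{align*}
\frac1\eta\log\frac{W_t}{W_{t+1}}&\ge\frac1\eta\left(1-\frac{W_{t+1}}{W_t}\right)=\sum_a\frac{P_{ta}}\eta\left(1-e^{-\eta\wh Y_t(a)}\right)\\
&\ge\sum_a\frac{P_{ta}S_{ta}}{P_{ta}+\beta+\eta S_{ta}}\ \ge\ \sum_aS_{ta}\left(1-\frac{\eta+\beta}{P_{ta}+\beta}\right).
\end{align*}
The second inequality uses the lower bound of Lemma~\ref{lem:sandwich} and then $1-e^{-x}\ge x/(1+x)$ for $x\ge0$. The third uses $0\le S_{ta}\le1$.

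Sum over $t$, using $W_1=k$ and $W_{T+1}\ge\exp(-\eta\sum_t\wh Y_t(a^*))$. An outer unit loses at most $1\le\eps_u$ per round, so $R\le T\bar\eps+\sum_{t,a}S_{ta}$. Therefore
\begin{align*}
R&\le T\bar\eps+\frac{\log k}\eta+\sum_t\wh Y_t(a^*)+(\eta+\beta)\sum_{t,a}\frac{S_{ta}}{P_{ta}+\beta}\\
&\le T\bar\eps+\frac{\log k}\eta+\frac1N\sum_{t,u}\frac{g_{ut}(Z_{ut})}{P_{t,Z_{ut}}+\beta},
\end{align*}
where
\[g_{ut}(a):=\eta+\beta+\one(a=a^*)\big(Y_{ut}(a^*\one)+\eps_u\big).\]
The last step uses the upper bound of Lemma~\ref{lem:sandwich} and $NS_{ta}\le|\{u:Z_{ut}=a\}|$. The functions $g_{ut}$ are deterministic, take values in $[0,\Lambda+2]$, and satisfy
\[\frac1N\sum_{t,u,a}g_{ut}(a)=(\eta+\beta)kT+R_{a^*}+T\bar\eps.\]
By Lemma~\ref{lem:ix}, with probability at least $1-\delta$,
\[R-R_{a^*}\le\frac{\log k}\eta+(\eta+\beta)kT+2T\bar\eps+\frac{9(\Lambda+2)\ell^2}{\beta N}\log\frac1\delta.\]
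Lemma~\ref{lem:count} completes the proof.\qed

\appendix
\section{Proof of Proposition \ref{prop:lb}}\label{app:lb}
We penalize a unit for being close to a different arm. By symmetry the policy keeps mixing the arms, and so it keeps paying the penalty.

\medskip\noindent{\bf Step 1: The instance.}
Let $L=\lceil2\ell\rceil\le3\ell$. Let $U=\{1,\dots,b\}^2$, where $b\to\infty$ through multiples of $2L$. Let $\Delta_u(z)\in[1,\infty]$ be the distance from $u$ to the nearest unit $v$ with $z_v\ne z_u$. Define
\[Y_{ut}(z)=\begin{cases}\psi(\Delta_u(z))&\text{if }\Delta_u(z)\le\ell,\\0&\text{otherwise.}\end{cases}\]
Then $R_a=0$ for all $a$. Suppose $z$ and $z'$ agree on $B(u,s)$. Then $\Delta_u(z)$ and $\Delta_u(z')$ are either equal or both at least $s$. In the second case both losses lie in $[0,\psi(s)]$. So Assumption~\ref{assu:dip} holds.

\medskip\noindent{\bf Step 2: The loss under uniform weights.}
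Write $M_t=\frac1N\sum_uY_{ut}(Z_t)$, and suppose that $P_t$ is uniform. Split each row of $U$ into blocks of $2L$ consecutive units $v_1,\dots,v_{2L}$. The units $v_L$ and $v_{2L}$ are at distance at least $2\ell$, so they lie in different clusters. Their arms therefore differ with probability at least $\frac12$.

In that event, $v_i$ and $v_{i+1}$ have different arms for some $L\le i<2L$. For each integer $1\le n\le\ell$, the unit $v_{i+1-n}$ is within distance $n$ of both and disagrees with one of them, so it loses at least $\psi(n)$. The block then loses at least $\ell\Psi$. Hence the conditional mean of $M_t$ is at least $\frac12\cdot\frac{\ell\Psi}{2L}\ge\Psi/12$.

\medskip\noindent{\bf Step 3: The weights stay nearly uniform.}
Condition on the earlier rounds. The draws of round $t$, one square per region and one arm per square, are independent. Each of $M_t,\wh Y_t(1),\dots,\wh Y_t(k)$ is an average of $N$ terms bounded by $\max\{1,1/\beta\}$. Each term depends on a bounded number of draws, and each draw affects a bounded number of terms, with bounds that do not depend on $N$. This has two consequences.
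\begin{enumerate}
\item The conditional variances of these averages are $O(1/N)$.
\item Their conditional means are Lipschitz in $P_t$, uniformly in $N$. Indeed, this holds for the means of $Y_{ut}(Z_t)$, $X_{uta}Y_{ut}(Z_t)$ and $X_{uta}$, and the denominators $Q_{uta}+\beta$ are at least $\beta$.
\end{enumerate}
When $P_t$ is uniform, the means of the $\wh Y_t(a)$ coincide by symmetry. So if $P_t$ tends to the uniform distribution in probability as $N\to\infty$, then $\wh Y_t(a)-\wh Y_t(a')\to0$ in probability for all $a,a'$, and $P_{t+1}$ has the same limit. Since $P_1$ is uniform, this holds for every $t\le T$.

By Step 2 and the two consequences above, $R=\sum_tM_t\ge T\Psi/12-o_{\mathbb P}(1)$. This proves the proposition when $\Psi>0$. The case $\Psi=0$ is trivial.\qed

\section{The Sign of the Update}\label{app:sign}
Suppose the $Y_{ut}$ are rewards and the update is $e^{+\eta\wh Y_t(a)}$. Take $k=2$, $U=\{1,\dots,b\}^2$ and $Y_{ut}(z)=y_t(z_u)$, so that there is no interference. Let $T$ be a large multiple of $4$, and set $\ell=1$, $r=\eta=\beta=T^{-1/2}$ and $\delta=\frac12$. For large $N$, the right-hand side of \eqref{eq:printed} is $O(\sqrt T)$.

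As in Step 3 above, when $N\to\infty$ the weights converge in probability to those obtained by replacing $\wh Y_t(a)$ with $y_t(a)P_{ta}/(P_{ta}+\beta)$. Likewise $R$ converges to $\sum_{t,a}P_{ta}y_t(a)$. We compute in this limit.

\medskip\noindent{\bf The quantity $R-R_{a^*}$.} Let $y_t=(1,0)$ for all $t$. Then $P_{t1}\ge\frac12$ throughout, so $R-R_2\ge T/2$.

\medskip\noindent{\bf The quantity $R_{a^*}-R$.} Let $y_t=(1,0)$ for $t\le T/4$, and $y_t=(\frac12,1)$ afterwards. In the first phase, $\log(P_{t1}/P_{t2})$ grows by at least $\eta/2$ per round. So the second phase starts with $P_{t2}\le e^{-\sqrt T/8}\le\beta/4$. While $P_{t2}\le\beta/4$, the estimate for arm $2$ is at most $\frac14$ and the estimate for arm $1$ is at least $\frac14$. Thus $P_{t2}$ never increases. It follows that $R\le5T/8+\sqrt T$, while $R_2=3T/4$. Hence $R_2-R\ge T/8-\sqrt T$.

\end{document}
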